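\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\U}{\textnormal{U}}
\newcommand{\LL}{\textnormal{L}}
\newcommand{\R}{\textnormal{R}}
\newcommand{\A}{\textnormal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Reg}{\textnormal{Regret}(T)}
\newcommand{\dmin}{\Delta_{\textnormal{min}}}
\newcommand{\late}{\sum_{\textnormal{late}}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}

\title{A Short Proof of Regret Optimality for Low-Cost\\
Single-Agent and Federated Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zheng and Xue showed that the model-free algorithms Q-EarlySettled-LowCost and
FedQ-EarlySettled-LowCost combine near-optimal regret, a burn-in cost linear in the numbers of
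states and actions, and logarithmic switching or communication cost. We give a short,
self-contained proof for the same algorithms. The main observation is that their aggregation
weights, although they depend on future data, are monotone. Summation by parts therefore yields one
empirical Bernstein inequality that covers every random error in the analysis, and the remainder of
the argument is deterministic. No round-wise approximation, surrogate reference function or dyadic
peeling is needed. The proof also gives somewhat more: the leading term of the worst-case regret
improves by the square root of a logarithm, and the gap-dependent regret improves by a factor of
the horizon.
\end{abstract}

\section{Introduction}
In online Reinforcement Learning (RL), an agent learns to act in an unknown Markov Decision Process
(MDP) and pays for its mistakes along the way. We consider tabular episodic MDPs with $S$ states,
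$A$ actions and horizon $H$. After $T$ steps, regret of order $\sqrt{H^2SAT}$ is unavoidable in the
worst case \cite{jin}. The number of steps an algorithm needs before its guarantee reaches this
order, up to logarithms, is its burn-in cost.

Among model-free methods, UCB-Advantage \cite{ucbadv} reaches this order with few policy switches,
and Q-EarlySettled-Advantage \cite{li} reaches it with a burn-in cost linear in $SA$. Zhang, Zheng
and Xue \cite{zzx} obtained both properties at once. They also treated Federated Reinforcement
Learning (FRL), in which $M$ agents explore in parallel and occasionally report to a server.

Their regret proof is long because two objects depend on the future. The weight of a sample depends
on how many more samples arrive in its round, and the settled reference function depends on the
whole run. The proof replaces each object by an adapted approximation and then estimates the errors
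this creates. It uses sixteen lemmas and fourteen probability events, four of which are taken from
the analysis of earlier federated algorithms \cite{fedq}. We therefore ask:
\begin{center}
\textit{Can these algorithms be analyzed directly, with the weights and the reference function that
they actually use?}
\end{center}

\textbf{Summary of Our Contributions.} We show that they can.

(i) \textbf{A Short Proof:} We prove the worst-case regret and cost theorems of \cite{zzx}
(Theorems 4.1--4.4 there) for the unchanged algorithms, for every $M$ and every settling threshold
$\beta\in(0,H]$. Beyond textbook facts, the only result we quote is Ville's maximal inequality.
Table~\ref{tab} compares the two arguments.

(ii) \textbf{Sharper Bounds:} Writing $\iota$ for the logarithmic factor, the leading regret term
contains $\sqrt\iota$ in place of $\iota$. A few more lines give the gap-dependent regret bounds of
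\cite{zzx} with a factor $H$ saved in every term. We do not revisit their gap-dependent switching
and communication costs.

(iii) \textbf{Technical Novelty:} A nondecreasing weight sequence is a nonnegative combination of
indicators of final segments. There are only polynomially many segments, and each of them gives a
martingale. A concentration inequality that is linear in the summands therefore holds for all such
weights at once (Lemma~\ref{lem:conc}). The other ingredients adapt known ideas, which are credited
in Appendix~\ref{app:related}.

\begin{table}[ht]
\caption{Comparison of the two proofs of the worst-case regret bound.}
\label{tab}
\vspace{0.4em}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|m{3.1cm}|m{6.3cm}|m{5.2cm}|}
\hline
Step & Proof in \cite{zzx} & This work\\ \hline
Non-adapted weights & Round-wise approximation, with Freedman's inequality in each round
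 & Summation by parts\\ \hline
Empirical variances & Separate comparisons with true variances
 & Built into the same inequality\\ \hline
Reference function & Surrogate function and a five-term decomposition
 & One nonnegative drift term\\ \hline
Settling error & Recursively defined weights and dyadic peeling
 & The recursion that also bounds the regret\\ \hline
Total variance & Comparison with $V^{\pi^k}$, using a second regret analysis
 & One telescoping sum\\ \hline
\end{tabular}
\end{table}

\section{Background and Problem Formulation}
\subsection{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The symbols $\lesssim$ and $O(\cdot)$ hide
constants that depend only on the three numerical constants in the bonuses.

\textbf{Tabular Episodic MDP.} Let $x=(s,a,h)$ denote a state-action-step triple, with $h\in[H]$.
A visit to $x$ earns a deterministic reward $r(x)\in[0,1]$ and leads to a next state drawn from a
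distribution $\PP_x$. We write $\PP_xf$ for the mean of a function $f$ of the next state. An
adversary chooses the initial state of each episode.

\textbf{Policies and Value Functions.} Let $V_h^\pi(s)$ be the expected reward that a policy $\pi$
collects from state $s$ at step $h$ onward. The optimal values lie in $[0,H]$ and satisfy
\[
Q^\star(x)=r(x)+\PP_xV^\star_{h+1},\qquad V_h^\star(s)=\max_aQ^\star(s,a,h),\qquad V^\star_{H+1}=0.
\]
Let $\sigma_x^2$ be the variance of $V^\star_{h+1}$ under $\PP_x$, and let
$\mathbb{Q}^\star=\max_x\sigma_x^2$.

\textbf{Suboptimality Gap.} Put $\Delta(x)=V_h^\star(s)-Q^\star(x)\ge0$. The smallest positive gap
is $\dmin$.

\textbf{Switching Cost.} For a single agent, this is the number of times the policy changes between
consecutive episodes.

\subsection{The Federated Reinforcement Learning (FRL) Framework}\label{sec:frl}
There are $M$ agents, each with an independent copy of the MDP. Learning proceeds in rounds
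$k=1,\dots,K$. In round $k$ all agents follow a policy $\pi^k$, possibly at different speeds.

Number the episodes of all agents $u=1,\dots,U$ in the order in which they start. Episode $u$ has
round $k(u)$, agent $m(u)$ and triples $x_h^u=(s_h^u,a_h^u,h)$. Its \emph{past} consists of the
episodes $1,\dots,u-1$, the fact that episode $u$ takes place, and $k(u),m(u),s_1^u$. Independence
of the copies means that, given its past, episode $u$ is a trajectory of the MDP under
$\pi^{k(u)}$. The average number of steps per agent is $T=HU/M$, and
\[
\Reg=\sum_{u=1}^U\big(V_1^\star-V_1^{\pi^{k(u)}}\big)(s_1^u).
\]
The communication cost counts the scalars exchanged with the server.

\section{Algorithm Design}
\subsection{Algorithm Details}
We recall FedQ-EarlySettled-LowCost from \cite[Section 3.1]{zzx}, with its updates unrolled.
Q-EarlySettled-LowCost is the case $M=1$. The inputs are a step budget $T_0$, a threshold
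$\beta\in(0,H]$ and a failure probability $p\in(0,1)$. Set
\[
m_0=MH(H+1),\qquad T_1=\Big(1+\frac1{H(H+1)}\Big)T_0+MSAH,\qquad \iota=\log\frac{28SAT_1}{p}.
\]
At the start of round $k$ the server holds upper estimates $Q^k$ and $V^k$, a lower estimate
$V^{\LL,k}$, and a reference function $R^k$ (written $V^{\R,k}$ in \cite{zzx}). Initially
$Q^1=V^1=R^1=H$ and $V^{\LL,1}=0$. All estimates vanish at step $H+1$. The policy $\pi^k$ is greedy
for $Q^k$.

\textbf{Event-Triggered Rounds.} Let $N^k(x)$ count the visits to $x$ before round $k$. In round
$k$, no agent visits any $x$ more than $\max\{1,\lfloor N^k(x)/m_0\rfloor\}$ times. The round ends
once some agent reaches this limit for some $x$. A new round starts if fewer than $T_0$ steps have
been taken in total.

Call round $k$, and the visits to $x$ in it, \emph{early} for $x$ if $N^k(x)<2m_0$, and \emph{late}
otherwise. These are Cases 1 and 2 of \cite{zzx}. Then
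\begin{equation}\label{eq:growth}
N^{k+1}(x)-N^k(x)\le M\ \text{ (early)},\qquad
N^{k+1}(x)-N^k(x)\le\frac{N^k(x)}{H(H+1)}\ \text{ (late)}.
\end{equation}
Applied to the last round, this gives $MT\le T_1$.

\textbf{Aggregation Weights.} Fix $x=(s,a,h)$, which we suppress from the notation. Number its
visits $i=1,2,\dots$ by round, then by agent, then by time. Visit $i$ occurs in episode $u_i$ and
round $k_i$, and has next state $y_i$. Let $\lo i=N^{k_i}(x)$ and $\hi i=N^{k_i+1}(x)$ be the
counts before and after its round. We call the positive values of $N^k(x)$ \emph{checkpoints}.

Let $\eta_i=\frac{H+1}{H+i}$ and $\eta_i^n=\eta_i\prod_{j=i+1}^n(1-\eta_j)$. At a checkpoint $n$,
visit $i\le n$ has weight
\[
w_i^n=\eta_i^n\ \text{ if it is early},\qquad
w_i^n=\frac1{\hi i-\lo i}\sum_{j=\lo i+1}^{\hi i}\eta_j^n\ \text{ if it is late}.
\]
For a family $f=(f_h^k)$ of functions of the state, write $f_i=f_{h+1}^{k_i}$ and
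\[
\hat\nu_nf=\sum_{i\le n}w_i^nf_i(y_i),\quad \nu_nf=\sum_{i\le n}w_i^n\PP_xf_i,\quad
\hat\mu_nf=\frac1n\sum_{i\le n}f_i(y_i),\quad \mu_nf=\frac1n\sum_{i\le n}\PP_xf_i.
\]
The algorithm uses only the empirical averages $\hat\nu_n$ and $\hat\mu_n$.

\textbf{Central Aggregation.} Define the empirical variances
$\hat\sigma_{\R}^2=\hat\mu_n(R^2)-(\hat\mu_nR)^2$ and
$\hat\sigma_{\A}^2=\hat\nu_n((R-V)^2)-(\hat\nu_n(R-V))^2$, and the bonuses
\[
b_n=c_1\sum_{i\le n}\eta_i^n\sqrt{\frac{H^3\iota}{i}},\qquad
b_n^{\R}=c_2\sqrt{\frac\iota n}\big(\hat\sigma_{\R}+\sqrt H\hat\sigma_{\A}\big)
+c_3\sum_{i\le n}\eta_i^n\frac{H^2\iota}{i}.
\]
As in \cite{zzx}, the constants must be large enough; any fixed $c_1,c_2,c_3\ge60$ will do. If
$n=N^k(x)\ge1$, set
\begin{align*}
Q^{\U,k}(x)&=r(x)+\hat\nu_nV+b_n,\qquad Q^{\LL,k}(x)=r(x)+\hat\nu_nV^{\LL}-b_n,\\
Q^{\R,k}(x)&=r(x)+\hat\nu_n(V-R)+\sum_{i\le n}w_i^n\hat\mu_{\hi i}R+b_n^{\R}.
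\end{align*}
If $n=0$, these values are $H$, $0$ and $H$. To match the incremental form in \cite{zzx}, consider
a round that takes the count from $n$ to $n'$, and let $\lambda=\prod_{j=n+1}^{n'}(1-\eta_j)$,
which is zero if $n=0$. The update there multiplies the old estimate by $\lambda$ and adds the new
visits with weights $w_i^{n'}$. Its two cumulative bonuses equal $b_{n'}-\lambda b_n$ and
$b^{\R}_{n'}-\lambda b^{\R}_n$.

For $k\ge2$, the server then sets $Q^k=\min\{Q^{\U,k},Q^{\R,k},Q^{k-1}\}$ and
\[
V_h^k(s)=\max_aQ^k(s,a,h),\qquad
V_h^{\LL,k}(s)=\max\Big\{\max_aQ^{\LL,k}(s,a,h),\,V_h^{\LL,k-1}(s)\Big\}.
\]

\textbf{Settling the Reference Function.} The width $W^k=V^k-V^{\LL,k}$ is nonincreasing in $k$.
For each $(s,h)$, let $\tau$ be the first $k\ge2$ with $W_h^k(s)\le\beta$, or $\infty$ if there is
none. Then $R_h^k(s)=V_h^{\min\{k,\tau\}}(s)$. In particular, $V^k$ and $R^k$ are nonincreasing in
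$k$, and $V^k\le R^k\le H$.

\subsection{Intuition behind the Analysis}
To prove optimism, one shows that the bonus $b_n^{\R}$ dominates the sampling error of $Q^{\R,k}$
in absolute value. The same estimate bounds the overestimation, so the regret analysis needs no
second treatment of that error. What remains is a bias, because old samples were evaluated with a
larger reference function. The reference moves only where the width is at least $\beta$, so the
bias is controlled by
\[
G_h^k(s)=W_h^k(s)\,\mathbb I[W_h^k(s)\ge\beta].
\]
Both $W$ and $Q-Q^\star$ are bounded by a weighted average of errors at the next step plus a
remainder. Lemma~\ref{lem:prop} solves such recursions. We apply it once to $W$ to bound the sum of
$G$, and once to $Q-Q^\star$ to bound the regret.

\section{Theoretical Guarantees}
Each of Theorems~\ref{thm:single}--\ref{thm:fedcost} implies the theorem with the same number in
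\cite{zzx}. Let $\tilde C=H^2(H+1)SA$.

\subsection{Worst-Case Guarantees of Q-EarlySettled-LowCost}
\begin{theorem}\label{thm:single}
Let $M=1$, $\beta\in(0,H]$, $p\in(0,1)$ and $\iota_0=\log(SAT/p)$. With probability at least $1-p$,
\[
\Reg\le O\Big((1+\beta)\sqrt{H^2SAT\iota_0}+H^6SA\iota_0^2/\beta\Big).
\]
\end{theorem}
For $\beta=\Theta(1)$, the burn-in cost is $SAH^{10}$ up to logarithms.
\begin{theorem}\label{thm:cost}
For $M=1$, the switching cost is at most
$\frac72\tilde C\log(1+T/\tilde C)\le\tilde C\max\{2+4\log(T/\tilde C),3\}$.
\end{theorem}

\subsection{Worst-Case Guarantees of FedQ-EarlySettled-LowCost}
\begin{theorem}\label{thm:fed}
Let $M\ge1$, $\beta\in(0,H]$, $p\in(0,1)$ and $\iota_1=\log(MSAT/p)$. With probability at least
$1-p$,
\[
\Reg\le O\Big((1+\beta)\sqrt{MH^2SAT\iota_1}+\frac{H^6SA\iota_1^2}{\beta}+MH^5SA\iota_1\Big).
\]
\end{theorem}
The bound in \cite{zzx} has $\iota_1^2$ in place of $\iota_1$ in the first and third terms.
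Theorems~\ref{thm:single} and~\ref{thm:fed} are proved in Appendix~\ref{app:regret}.
\begin{theorem}\label{thm:fedcost}
The number of rounds satisfies
$K\le\frac72M\tilde C\log(1+T/\tilde C)\le M\tilde C\max\{2+4\log(T/\tilde C),3\}$.
\end{theorem}
A round exchanges $O(MHS)$ scalars, so the communication cost is logarithmic in $T$.
Theorems~\ref{thm:cost} and~\ref{thm:fedcost} are proved in Appendix~\ref{app:cost}.

\subsection{Gap-Dependent Guarantees}
\begin{theorem}\label{thm:gap}
Let $M\ge1$, $\beta\in(0,H]$ and $p\in(0,1)$, and suppose that some gap is positive. With
probability at least $1-p$,
\[
\Reg\le O\Big(\frac{(\mathbb Q^\star+\beta^2H)H^2SA\iota}{\dmin}
+\frac{H^6SA\iota^2}{\beta}+MH^5SA\iota\Big).
\]
If $p=1/T_1$, the same bound holds for $\EE[\Reg]$.
\end{theorem}
The corresponding powers of $H$ in \cite[Section 4.3]{zzx} are $H^3$, $H^7$ and $H^6$. The proof is
in Appendix~\ref{app:gap}.

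\section{Conclusion}
The worst-case guarantees of both algorithms follow from one concentration inequality, one
deterministic recursion and a count of rounds. The concentration inequality asks only that the
weights be a nondecreasing function of a label known before each sample is drawn. It may therefore
be useful for other methods that average over batches of random length.

\begin{thebibliography}{99}
\bibitem{azar} M.~G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement
learning. \emph{ICML}, 2017.
\bibitem{bai} Y. Bai, T. Xie, N. Jiang, and Y.-X. Wang. Provably efficient Q-learning with low
switching cost. \emph{NeurIPS}, 2019.
\bibitem{cao} T. Cao and A. Krishnamurthy. Provably adaptive reinforcement learning in metric
spaces. \emph{NeurIPS}, 2020.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for
prediction with expert advice. \emph{Machine Learning}, 66, 2007.
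\bibitem{chen} Z. Chen, C. Lu, and Z. Zhang. Optimal model-free sample complexity for
time-homogeneous MDPs. arXiv:2612.20059, 2026.
\bibitem{fan} X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with
applications. \emph{Electronic Journal of Probability}, 20, 2015.
\bibitem{howard} S.~R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric,
nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 2021.
\bibitem{jin} C. Jin, Z. Allen-Zhu, S. Bubeck, and M.~I. Jordan. Is Q-learning provably efficient?
\emph{NeurIPS}, 2018.
\bibitem{li} G. Li, L. Shi, Y. Chen, and Y. Chi. Breaking the sample complexity barrier to
regret-optimal model-free reinforcement learning. \emph{Information and Inference}, 12, 2023.
\bibitem{mgg} Z. Mhammedi, P.~D. Gr\"unwald, and B. Guedj. PAC-Bayes un-expected Bernstein
inequality. \emph{NeurIPS}, 2019.
\bibitem{sj} M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular
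MDPs. \emph{NeurIPS}, 2019.
\bibitem{ville} J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{zxz} H. Zhang, L. Xue, and Z. Zheng. Variance-aware fine-grained gap-dependent bounds for
online reinforcement learning. arXiv:2610.04752, 2026.
\bibitem{zzx} H. Zhang, Z. Zheng, and L. Xue. Regret-optimal Q-learning with low cost for
single-agent and federated reinforcement learning. \emph{NeurIPS}, 2025. arXiv:2506.04626.
\bibitem{mvp} Z. Zhang, X. Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits?
A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
\bibitem{ucbadv} Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via
reference-advantage decomposition. \emph{NeurIPS}, 2020.
\bibitem{clipped} Z. Zhang, Y. Zhou, and X. Ji. Model-free reinforcement learning: from clipped
pseudo-regret to sample complexity. \emph{ICML}, 2021.
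\bibitem{fedq} Z. Zheng, F. Gao, L. Xue, and J. Yang. Federated Q-learning: linear regret speedup
with low communication cost. \emph{ICLR}, 2024.
\bibitem{fedadv} Z. Zheng, H. Zhang, and L. Xue. Federated Q-learning with reference-advantage
decomposition: almost optimal regret and logarithmic communication cost. arXiv:2405.18795, 2024.
\bibitem{gap} Z. Zheng, H. Zhang, and L. Xue. Gap-dependent bounds for Q-learning using
reference-advantage decomposition. \emph{ICLR}, 2025.
\end{thebibliography}

\newpage
\appendix
\textbf{Organization of the appendix.} Appendix~\ref{app:related} credits earlier work.
Appendix~\ref{app:key} develops three tools, and Appendix~\ref{app:event} defines the one event on
which we work. Appendix~\ref{app:QV} studies the estimates on that event.
Appendices~\ref{app:regret}--\ref{app:gap} deduce the theorems.

\section{Related Work}\label{app:related}
\textbf{Model-Free and Federated RL.} The algorithms and the theorems reproved here are due to
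\cite{zzx}. They build on the step sizes and the recursion over steps of \cite{jin}, the lazy
updates of \cite{bai}, the reference-advantage decomposition of \cite{ucbadv}, the early settlement
of \cite{li}, and the federated designs of \cite{fedq,fedadv}. The numerical estimates in
Lemma~\ref{lem:weights} are essentially those of \cite{jin,li,fedq,zzx}, and the round count in
Appendix~\ref{app:cost} is the usual geometric growth argument. We include their proofs.

\textbf{Non-Adapted Weights and Reference Functions.} Round-wise approximation comes from
\cite{fedq}. The settled reference function is handled by a covering argument in \cite{li} and by
surrogates in \cite{gap,zzx}. The recent paper \cite{zxz} uses a similar surrogate for a different
algorithm. We instead follow \cite[Section 4.2]{ucbadv} in charging the sampling error to a second
copy of the bonus, which leaves a drift term. That paper has stages of deterministic length and
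uniform weights within a stage. Lemma~\ref{lem:conc} makes the same route short for the present
weights. We know of no earlier simplification of the proof in \cite{zzx}.

\textbf{Empirical Bernstein Inequalities.} The inequality $e^{z-z^2}\le1+z$ underlies the
second-order bounds of \cite{cms}, and exponential inequalities of this kind appear in
\cite{fan,howard,mgg}. Summation by parts against monotone weights is classical. Our contribution
is to combine the two for the weights of round-based Q-learning.

\textbf{Clipping and Total Variance.} Discarding errors below a threshold of order $\epsilon/H$ at
each step is the clipping idea of \cite{sj}, applied to Q-learning in \cite{cao,clipped}.
Lemma~\ref{lem:prop} is a version based on the convex function $(z-\epsilon)_+$. Total variance
arguments for regret appear in \cite{azar}. Telescoping the squares of a value function, as we do,
is also known; see \cite{mvp} and, for a version valid under every policy, \cite[Section 3.2]{chen}.

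\section{Key Lemmas}\label{app:key}
We begin with the step sizes. Let $g(n)=n(n+1)\cdots(n+H-1)$ and $F(n)=(n+H)g(n)=n\,g(n+1)$. Since
$1-\eta_j=F(j-1)/F(j)$,
\begin{equation}\label{eq:etaform}
\eta_i^n=\eta_i\frac{F(i)}{F(n)}=\frac{(H+1)g(i)}{F(n)},
\end{equation}
which increases with $i$. Telescoping the identities $(H+1)g(i)=F(i)-F(i-1)$,
$Hg(i)/i=g(i+1)-g(i)$ and $H/F(n)=1/g(n)-1/g(n+1)$ gives, respectively,
\begin{equation}\label{eq:eta}
\sum_{i=1}^n\eta_i^n=1,\qquad \sum_{i=1}^n\frac{\eta_i^n}{i}\le\frac2n,\qquad
\sum_{n\ge i}\eta_i^n\le1+\frac1H.
\end{equation}
Using Jensen's inequality for the upper bound on $b_n$, we obtain
\begin{equation}\label{eq:bonus}
c_1\sqrt{H^3\iota/n}\le b_n\le2c_1\sqrt{H^3\iota/n},\qquad
1/n\le\textstyle\sum_{i\le n}\eta_i^n/i\le2/n.
\end{equation}

\begin{lemma}[Weights]\label{lem:weights}
Fix a triple $x$, and let $N(x)$ be its total number of visits.
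\begin{itemize}
\item[(a)] At a checkpoint $n$, we have $w_1^n\le\dots\le w_n^n\le2H/n$, $\sum_iw_i^n=1$ and
$\sum_iw_i^n/\hi i\le2/n$.
\item[(b)] For each $i$, the sum of $w_i^{\lo j}$ over the late visits $j$ with $\lo j\ge i$ is at
most $e^{3/H}$.
\item[(c)] There are at most $5MH^2$ early visits. For $\alpha,\gamma>0$, summing over the late
visits $j$ gives
\[
\sum_j\frac1{\lo j}\lesssim\iota,\qquad \sum_j\frac1{\sqrt{\lo j}}\lesssim\sqrt{N(x)},\qquad
\sum_j\Big(\frac{\alpha}{\sqrt{\lo j}}-\gamma\Big)_+\lesssim\frac{\alpha^2}{\gamma}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Averaging an increasing sequence over consecutive blocks keeps it nondecreasing and preserves
each block sum. Also $w_n^n\le\eta_n^n\le2H/n$. Since $\hi i$ is constant on a round and at least
$i$, we have $\sum_iw_i^n/\hi i=\sum_i\eta_i^n/\hi i\le2/n$.

(b) For a late visit $j$, \eqref{eq:growth} gives
$F(\hi j)/F(\lo j)\le(\hi j/\lo j)^{H+1}\le e^{1/H}$. By \eqref{eq:etaform}, a late visit $i$
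therefore has $w_i^n\le\eta_{\hi i}^n\le e^{1/H}\eta_i^n$, while an early one has $w_i^n=\eta_i^n$.
Likewise $\eta_i^{\lo j}\le e^{1/H}\eta_i^j$ for late $j$. So the sum is at most
$e^{2/H}\sum_{j\ge i}\eta_i^j\le e^{3/H}$.

(c) By \eqref{eq:growth}, there are at most $2m_0+M\le5MH^2$ early visits, and a late visit has
$\lo j\ge j/2$. The first two bounds follow because $N(x)\le T_1$. In the third sum only the terms
with $j\le2\alpha^2/\gamma^2$ are nonzero, and each is at most $\alpha\sqrt{2/j}$.
\end{proof}

The next lemma rests on Ville's inequality \cite{ville}: \emph{if $(\Phi_t)$ is a nonnegative
supermartingale with $\Phi_0=1$, then $\PP(\sup_t\Phi_t\ge e^L)\le e^{-L}$.} Its conclusion is
uniform in the weights and in the centering constant, so both may be chosen after seeing the data.

\begin{lemma}[Concentration for all monotone weights]\label{lem:conc}
Let $D\ge1$ be an integer, let $L\ge1$, and let $(\mathcal F_u)_{u=0}^D$ be a filtration. For
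$u\in[D]$, let $Z_u\in[0,B]$ be $\mathcal F_u$-measurable, let
$\bar Z_u=\EE[Z_u\mid\mathcal F_{u-1}]$, and let the label $\ell_u\in\{0,1,\dots,D^2\}$ be
$\mathcal F_{u-1}$-measurable. With probability at least $1-4D^4e^{-L}$, the following holds for
all $t\le D$, $c\in[0,B]$, $\omega>0$ and all nondecreasing
$\varphi:\{0,\dots,D^2\}\to[0,\omega]$ with $\varphi(0)=0$. With $w_u=\varphi(\ell_u)$,
\begin{equation}\label{eq:conc}
\Big|\sum_{u\le t}w_u(Z_u-\bar Z_u)\Big|\le2\sqrt{\omega L\sum_{u\le t}w_u(Z_u-c)^2}+3\omega BL.
\end{equation}
In particular, the left side is at most $\theta\sum_{u\le t}w_uZ_u+4\omega BL/\theta$ for every
$\theta\in(0,1]$.
\end{lemma}
\begin{proof}
By scaling, assume $B=\omega=1$. Fix a sign, $c\in[0,1]$ and $q\ge2$. Since $e^{z-z^2}\le1+z$ for
$|z|\le1/2$,
\[
\EE\Big[e^{\pm(Z_u-c)/q-(Z_u-c)^2/q^2}\,\Big|\,\mathcal F_{u-1}\Big]
\le1\pm\frac{\bar Z_u-c}{q}\le e^{\pm(\bar Z_u-c)/q}.
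\]
Fix also $\ell\in[D^2]$. The event $\{\ell_u\ge\ell\}$ lies in $\mathcal F_{u-1}$, so the
exponential of $1/q$ times the left side of \eqref{eq:linear} is a supermartingale in $t$. By
Ville's inequality, outside an event of probability at most $e^{-L}$,
\begin{equation}\label{eq:linear}
\sum_{u\le t}\mathbb I[\ell_u\ge\ell]\Big(\pm(Z_u-\bar Z_u)-\frac{(Z_u-c)^2}{q}\Big)\le qL
\qquad\text{for all }t\le D.
\end{equation}
Take a union bound over the sign, $\ell\in[D^2]$, $c\in\{1/D,2/D,\dots,1\}$ and
$q\in\{2,\dots,D+2\}$. There are at most $4D^4$ choices.

The rest is deterministic. Given $\varphi$, multiply \eqref{eq:linear} by
$\varphi(\ell)-\varphi(\ell-1)\ge0$ and sum over $\ell$. These multipliers add up to at most $1$,
so
\[
\Big|\sum_{u\le t}w_u(Z_u-\bar Z_u)\Big|\le\frac{v(c)}q+qL,\qquad\text{where }
v(c)=\sum_{u\le t}w_u(Z_u-c)^2\le D.
\]
Moving $c$ by at most $1/D$ changes $v(c)$ by at most $2$. Hence the same bound, with $1$ added,
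holds for every $c\in[0,1]$. The choice $q=2+\lfloor\sqrt{v(c)/L}\rfloor$ gives \eqref{eq:conc}.
For the last claim, take $c=0$ and use $Z_u^2\le BZ_u$ and the AM--GM inequality.
\end{proof}

From now on, $\late$ denotes a sum over all triples $x$ and all late visits $j$ to $x$, with $n$
standing for $\lo j$.

\begin{lemma}[Error propagation]\label{lem:prop}
For $h\in[H]$ and $u\in[U]$, let $X_h^u,Y_h^u\ge0$ satisfy $X_h^u+Y_h^u\le H$, and let
$X_{H+1}^u=0$. Suppose that for every $x=(s,a,h)$ and every late visit $j$ to $x$, with $n=\lo j$,
\[
X_h^{u_j}+Y_h^{u_j}\le\Big(1+\frac1H\Big)\sum_{i\le n}w_i^nX_{h+1}^{u_i}+d(x,n).
\]
Then for every $\epsilon\ge0$,
\[
\max_h\sum_u(X_h^u-\epsilon)_++\sum_{h,u}(Y_h^u-\epsilon)_+
\lesssim MH^4SA+\late\Big(d(x,n)-\frac{\epsilon}{2H}\Big)_+.
\]
\end{lemma}
\begin{proof}
Put $\epsilon_{H+1}=0$ and $\epsilon_h=(1+1/H)\epsilon_{h+1}+\epsilon/(2H)$. Then
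$0\le\epsilon_h\le(e-1)\epsilon/2\le\epsilon$. The function $(z-\epsilon_h)_+$ is superadditive on
$[0,\infty)$, the function $z_+$ is subadditive, and the weights sum to $1$. So at a late visit,
\begin{align*}
(X_h^{u_j}-\epsilon_h)_++(Y_h^{u_j}-\epsilon_h)_+
&\le(X_h^{u_j}+Y_h^{u_j}-\epsilon_h)_+\\
&\le\Big(1+\frac1H\Big)\sum_{i\le n}w_i^n(X_{h+1}^{u_i}-\epsilon_{h+1})_+
+\Big(d(x,n)-\frac\epsilon{2H}\Big)_+.
\end{align*}
At an early visit the left side is at most $H$. Let $\mathcal X_h=\sum_u(X_h^u-\epsilon_h)_+$ and
$\mathcal Y_h=\sum_u(Y_h^u-\epsilon_h)_+$. Summing over all visits at step $h$ and using
Lemma~\ref{lem:weights}(b),(c), we get
\[
\mathcal X_h+\mathcal Y_h\le e^{4/H}\mathcal X_{h+1}+\mathcal D_h,
\]
where $\mathcal D_h$ is $5MH^3SA$ plus the step-$h$ part of $\late(d(x,n)-\epsilon/(2H))_+$.
Multiply by $e^{4(h-1)/H}$ and sum over $h\ge h_0$. The sum telescopes and gives
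$\mathcal X_{h_0}+\sum_{h\ge h_0}\mathcal Y_h\le e^4\sum_h\mathcal D_h$ for every $h_0\in[H]$.
\end{proof}

\section{Probability Events}\label{app:event}
Let $L=5\iota$. For each triple $x=(s,a,h)$, consider the six families
\begin{equation}\label{eq:six}
V^\star,\qquad R,\qquad R-V,\qquad V-V^\star,\qquad G,\qquad (V^\star-\PP_xV^\star_{h+1})^2/H.
\end{equation}

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-p$ on which the following hold.
\begin{itemize}
\item[(a)] Let $x$ be a triple, $n$ a checkpoint of $x$, and $f$ a family in \eqref{eq:six} such
that $f_1,\dots,f_n$ take values in $[0,H]$. For all $c\in[0,H]$ and $\theta\in(0,1]$,
\begin{align}
|(\hat\nu_n-\nu_n)f|&\le3\sqrt{\frac{HL}{n}\hat\nu_n\big((f-c)^2\big)}+\frac{6H^2L}{n},&
|(\hat\nu_n-\nu_n)f|&\le\theta\hat\nu_nf+\frac{8H^2L}{\theta n},\label{eq:nu}\\
|(\hat\mu_n-\mu_n)f|&\le2\sqrt{\frac{L}{n}\hat\mu_n\big((f-c)^2\big)}+\frac{3HL}{n},&
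|(\hat\mu_n-\mu_n)f|&\le\theta\hat\mu_nf+\frac{4HL}{\theta n}.\label{eq:mu}
\end{align}
\item[(b)] $\Reg\le2\sum_{h,u}\Delta(x_h^u)+4H^2L$.
\item[(c)] $\sum_xN(x)\sigma_x^2\le2HMT+16H^3L$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $D=\lfloor T_1\rfloor$, which is at least each of $K$, $U$, $M$ and $SAH$. We apply
Lemma~\ref{lem:conc} a total of $6SAH+2\le8D$ times, always with $Z_u=\ell_u=0$ for $u>U$. The
probability of any failure is at most $32D^5e^{-5\iota}\le p$.

(a) Let $\mathcal F_{u-1}$ be generated by the past of episode $u$ and its trajectory up to
$(s_h^u,a_h^u)$. Let $Z_u$ be $f_{h+1}^{k(u)}(s_{h+1}^u)$ truncated to $[0,H]$. Let
$\ell_u=(k(u)-1)M+m(u)$ if $x_h^u=x$, and $\ell_u=0$ otherwise. The function $f_{h+1}^{k(u)}$ and
the label are $\mathcal F_{u-1}$-measurable. Under the hypothesis on $f$, the truncation is
inactive for $i\le n$, so $Z_{u_i}=f_i(y_i)$ and $\bar Z_{u_i}=\PP_xf_i$.

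Let $t$ be the last episode of round $k_n$. The episodes $u\le t$ with nonzero label are exactly
$u_1,\dots,u_n$. Both $\ell_{u_i}$ and $w_i^n$ are nondecreasing in $i$. Two visits with the same
label belong to one agent in one round; that round must be late, so their weights are equal. Hence
$w_i^n=\varphi(\ell_{u_i})$ for a nondecreasing $\varphi\le2H/n$ with $\varphi(0)=0$, and
\eqref{eq:nu} follows. The choice $\varphi(\ell)=\mathbb I[\ell\ge1]/n$ gives \eqref{eq:mu}.

For (b) and (c), let $\mathcal F_{u-1}$ be generated by the past of episode $u$, and give every
episode label $1$ and weight $1$.

(b) Take $Z_u=\sum_h\Delta(x_h^u)\le H^2$. Since
$\Delta(x)=V_h^\star(s)-r(x)-\PP_xV^\star_{h+1}$, its conditional mean telescopes to
$(V_1^\star-V_1^{\pi^{k(u)}})(s_1^u)$. Use $\theta=1$.

(c) Take $Z_u=\sum_h\sigma^2_{x_h^u}\le H^3$, and let $J_h=H-V_h^\star\in[0,H]$. For every
$x=(s,a,h)$ we have $\PP_xV^\star_{h+1}\le V_h^\star(s)$, that is, $\PP_xJ_{h+1}\ge J_h(s)\ge0$.
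Thus
\[
\sigma_x^2=\PP_x(J_{h+1}^2)-(\PP_xJ_{h+1})^2\le\PP_x(J_{h+1}^2)-J_h(s)^2.
\]
Under any policy this telescopes in expectation, so $\bar Z_u\le H^2$. Use $\theta=1/2$ and
$H^2U=HMT$.
\end{proof}

\section{Key Properties of the Estimated Value Functions}\label{app:QV}
For the rest of the regret analysis we work on $\mathcal E$. Let $n=N^k(x)\ge1$. The definition of
$Q^{\R,k}$ and the Bellman equation give the identity
\begin{equation}\label{eq:identity}
Q^{\R,k}(x)-Q^\star(x)=\nu_n(V-V^\star)+\rho_n+\xi_n+b_n^{\R},
\end{equation}
where the drift $\rho_n$ and the sampling error $\xi_n$ are
\[
\rho_n=\sum_{i\le n}\frac{w_i^n}{\hi i}\sum_{j\le\hi i}\PP_x(R_j-R_i),\qquad
\xi_n=(\hat\nu_n-\nu_n)(V-R)+\sum_{i\le n}w_i^n(\hat\mu_{\hi i}-\mu_{\hi i})R.
\]
If $j\le\hi i$, then $k_j\le k_i$ and so $R_j\ge R_i$. Hence $\rho_n\ge0$.

\begin{lemma}[Optimism and pessimism]\label{lem:opt}
For every $k$, we have $Q^k\ge Q^\star$ and $V^{\LL,k}\le V^\star\le V^k$. Moreover,
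$|\xi_n|\le b_n^{\R}$ at every checkpoint of every triple.
\end{lemma}
\begin{proof}
We use induction on $k$. The case $k=1$ is clear, and unvisited triples keep their initial values.
Let $n=N^k(x)\ge1$. By the induction hypothesis, $V_i^{\LL}\le V^\star_{h+1}\le V_i\le R_i\le H$
for $i\le n$. So Lemma~\ref{lem:event}(a) applies to $V^\star$, $R$ and $R-V$.

By \eqref{eq:nu} when $n\ge HL$, and by the trivial bound $H$ otherwise,
$|(\hat\nu_n-\nu_n)V^\star|\le9\sqrt{H^3L/n}$. This is at most $b_n$ by \eqref{eq:bonus}. Therefore
\[
Q^{\LL,k}(x)\le r(x)+\hat\nu_nV^\star-b_n\le Q^\star(x)\le r(x)+\hat\nu_nV^\star+b_n\le Q^{\U,k}(x).
\]

Next let $c=\hat\mu_nR$. For every checkpoint $t\le n$ we have
$t\hat\mu_t((R-c)^2)\le n\hat\mu_n((R-c)^2)=n\hat\sigma_{\R}^2$. So \eqref{eq:mu} gives
\[
|(\hat\mu_t-\mu_t)R|\le\big(2\hat\sigma_{\R}\sqrt{nL}+3HL\big)/t.
\]
Use this with $t=\hi i$, together with $\sum_iw_i^n/\hi i\le2/n$. Also apply \eqref{eq:nu} to
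$R-V$, centered at $\hat\nu_n(R-V)$. We obtain
\[
|\xi_n|\le4\hat\sigma_{\R}\sqrt{L/n}+3\hat\sigma_{\A}\sqrt{HL/n}+12H^2L/n\le b_n^{\R}.
\]
Now \eqref{eq:identity} shows $Q^{\R,k}(x)\ge Q^\star(x)$. The definitions of $Q^k$, $V^k$ and
$V^{\LL,k}$ complete the induction.
\end{proof}

In particular, $0\le W\le H$, and all six families in \eqref{eq:six} take values in $[0,H]$.

\begin{lemma}[One-step error]\label{lem:step}
There is a constant $C$ such that, whenever $n=N^k(x)\ge1$,
\[
Q^k(x)-Q^\star(x)\le\Big(1+\frac1H\Big)\hat\nu_n(V-V^\star)
+C\sqrt{\frac{(\sigma_x^2+\beta^2H)\iota}{n}}+Cz(x,n),\qquad
z(x,n):=\frac{H^3\iota}{n}+\hat\mu_nG.
\]
\end{lemma}
\begin{proof}
We first claim that, at every $(s,h)$ and for all rounds $k,k'$,
\begin{equation}\label{eq:ref}
0\le R^k-V^k\le\beta,\qquad 0\le R^k-V^\star\le\max\{\beta,G^k\},\qquad R^k-R^{k'}\le G^k.
\end{equation}
The lower bounds are already known, and at step $H+1$ all the functions vanish. If $k<\tau$, then
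$R^k=V^k$ and $W^k\ge\beta$ (recall $W^1=H$), so $R^k-R^{k'}\le R^k-V^\star\le W^k=G^k$. If
$k\ge\tau$, then $R^k=V^\tau\le R^{k'}$ and $R^k-V^k\le V^\tau-V^\star\le W^\tau\le\beta$. This
proves \eqref{eq:ref}.

By \eqref{eq:identity} and Lemma~\ref{lem:opt},
\[
Q^k(x)-Q^\star(x)\le\nu_n(V-V^\star)+\rho_n+2b_n^{\R}.
\]

\textbf{The first term.} By \eqref{eq:nu} with $\theta=1/H$, it is at most
$(1+1/H)\hat\nu_n(V-V^\star)+8H^3L/n$.

\textbf{The drift.} By \eqref{eq:ref}, Lemma~\ref{lem:weights}(a), and \eqref{eq:mu} with
$\theta=1$,
\[
\rho_n\le\frac2n\sum_{j\le n}\PP_xG_j=2\mu_nG\le4\hat\mu_nG+\frac{8HL}{n}\lesssim z(x,n).
\]

\textbf{The bonus.} By \eqref{eq:ref}, $\hat\sigma_{\A}\le\beta$ and
$(R-V^\star)^2\le\beta^2+HG$. Let $c=\PP_xV^\star_{h+1}$. Applying \eqref{eq:mu} with $\theta=1/2$
to the last family in \eqref{eq:six} gives $\hat\mu_n((V^\star-c)^2)\le2\sigma_x^2+16H^2L/n$. A
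variance is at most the mean squared distance from any constant, so
\[
\hat\sigma_{\R}^2\le2\hat\mu_n\big((V^\star-c)^2\big)+2\hat\mu_n\big((R-V^\star)^2\big)
\lesssim\sigma_x^2+\beta^2+Hz(x,n).
\]
Since $H\iota/n\le z(x,n)$, we have $\sqrt{(\iota/n)Hz(x,n)}\le z(x,n)$. With \eqref{eq:bonus},
this yields $b_n^{\R}\lesssim\sqrt{(\sigma_x^2+\beta^2H)\iota/n}+z(x,n)$.
\end{proof}

\begin{lemma}[Settling error]\label{lem:settle}
We have $\late z(x,n)\lesssim\Lambda$, where $\Lambda:=H^6SA\iota^2/\beta+MH^5SA\iota$.
\end{lemma}
\begin{proof}
Consider a late visit to $x=(s,a,h)$ in round $k$, and let $n=N^k(x)$. The action $a$ is greedy, so
\[
W_h^k(s)\le Q^{\U,k}(x)-Q^{\LL,k}(x)=\hat\nu_nW+2b_n.
\]
Apply Lemma~\ref{lem:prop} with $X_h^u=W_h^{k(u)}(s_h^u)$, $Y=0$, $d=2b_n$ and $\epsilon=\beta/2$.
Since $G\le2(W-\beta/2)_+$, \eqref{eq:bonus} and Lemma~\ref{lem:weights}(c) give, for each $h$,
\[
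\sum_uG_h^{k(u)}(s_h^u)\lesssim MH^4SA+\late\Big(2b_n-\frac{\beta}{4H}\Big)_+
\lesssim MH^4SA+SAH\cdot\frac{H^3\iota}{\beta/H}.
\]
Finally, $nz(x,n)\le H^3\iota+\sum_{i\le N(x)}G_i(y_i)$, and the right side does not depend on $n$.
By Lemma~\ref{lem:weights}(c) again, and because $\beta\le H$,
\[
\late z(x,n)\lesssim\iota\Big(H^4SA\iota+\sum_{h,u}G_{h+1}^{k(u)}(s_{h+1}^u)\Big)\lesssim\Lambda.
\qedhere
\]
\end{proof}

\section{Proof of the Worst-Case Regret (Theorems~\ref{thm:single} and~\ref{thm:fed})}
\label{app:regret}
Let $X_h^u=(V_h^{k(u)}-V_h^\star)(s_h^u)$ and $Y_h^u=\Delta(x_h^u)$. Both are nonnegative, and
greediness gives $X_h^u+Y_h^u=(Q^{k(u)}-Q^\star)(x_h^u)\le H$. Lemma~\ref{lem:step} is then the
hypothesis of Lemma~\ref{lem:prop}. Together with Lemma~\ref{lem:settle}, we get for every
$\epsilon\ge0$
\begin{equation}\label{eq:master}
\sum_{h,u}\big(\Delta(x_h^u)-\epsilon\big)_+\lesssim\Lambda
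+\late\bigg(C\sqrt{\frac{(\sigma_x^2+\beta^2H)\iota}{n}}-\frac{\epsilon}{2H}\bigg)_+.
\end{equation}
Take $\epsilon=0$. Using in turn Lemma~\ref{lem:event}(b), Lemma~\ref{lem:weights}(c), the
Cauchy--Schwarz inequality and Lemma~\ref{lem:event}(c),
\begin{align*}
\Reg&\lesssim\Lambda+\sum_x\sqrt{(\sigma_x^2+\beta^2H)N(x)\iota}
\le\Lambda+\sqrt{SAH\iota\Big(\sum_xN(x)\sigma_x^2+\beta^2HMT\Big)}\\
&\lesssim\Lambda+(1+\beta)\sqrt{MH^2SAT\iota}.
\end{align*}

It remains to replace $\iota$ by $\iota_1$. If $A=1$ the regret is zero, so assume $A\ge2$. Then
$\iota_1\ge\log2$, because $MT\ge H$. If $T<1$, the regret is at most $MT<M$, which is within the
claimed bound. If $T\ge1$, then $M,H\le MT$. Since $T_0\le MT$, this gives $T_1\le3SA(MT)^2$ and
$\iota\lesssim\iota_1$. Theorem~\ref{thm:fed} follows. Theorem~\ref{thm:single} is the case $M=1$,
because $H^5\le H^6/\beta$. \qed

\section{Proof of the Worst-Case Switching/Communication Cost (Theorems~\ref{thm:cost}
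and~\ref{thm:fedcost})}\label{app:cost}
Let $\Psi_k=\sum_x\log(1+N^k(x)/m_0)$, so $\Psi_1=0$. For $z\ge0$ we have
$\max\{1,\lfloor z\rfloor\}\ge(1+z)/3$. Hence, for the triple that ends round $k$, the quantity
$1+N^k(x)/m_0$ grows by a factor of at least $1+1/(3m_0)$. As $m_0\ge2$,
\[
\Psi_{k+1}-\Psi_k\ge\log\Big(1+\frac1{3m_0}\Big)\ge\frac1{3m_0+1}\ge\frac{2}{7m_0}.
\]
By concavity and $\sum_xN^{K+1}(x)=MT$, we have $\Psi_{K+1}\le SAH\log(1+T/\tilde C)$. Therefore
$K\le\frac72M\tilde C\log(1+T/\tilde C)$.

For $z\le e^{1/4}$ we have $\frac72\log(1+z)<3$. The function $2+4\log z-\frac72\log(1+z)$ is
increasing and is positive at $e^{1/4}$. Thus $\frac72\log(1+z)\le\max\{2+4\log z,3\}$ for all
$z>0$, which proves Theorem~\ref{thm:fedcost}. The policy changes only between rounds, so
Theorem~\ref{thm:cost} follows. \qed

\section{Proof of the Gap-Dependent Regret (Theorem~\ref{thm:gap})}\label{app:gap}
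Take $\epsilon=\dmin/2$ in \eqref{eq:master}. Every gap satisfies
$(\Delta(x)-\epsilon)_+\ge\Delta(x)/2$. By Lemma~\ref{lem:event}(b) and the last bound in
Lemma~\ref{lem:weights}(c), on $\mathcal E$,
\[
\Reg\lesssim\Lambda+\sum_x\frac{(\sigma_x^2+\beta^2H)\iota}{\dmin/H}
\le\Lambda+\frac{(\mathbb Q^\star+\beta^2H)H^2SA\iota}{\dmin}.
\]
The regret never exceeds $MT\le T_1$. So if $p=1/T_1$, the complement of $\mathcal E$ contributes
at most $1$ to its expectation. \qed

\end{document}
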